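# Exact Regret Exponents for Empirical Bayes Selection among Negative Binomial Populations with Regularly Varying Priors

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how fast the regret can vanish when the largest of $k$ negative binomial success probabilities is selected by a nonparametric empirical Bayes rule, the priors being fixed and independent. Whenever the priors have regularly varying tails at 1, a single monotone rule attains the locally minimax regret, up to a factor $n^{o(1)}$ in the number $n$ of past observations. After almost every conjugate tilt of such priors this regret is $n^{-\kappa+o(1)}$, where $\kappa=1+(1+b)/(4+B)$ and $b,B$ are the least and greatest tail indices. The isotonic rule of Liang (1989) misses this rate by a power of $n$. For beta priors with integer first parameters, the exponent along the worst subsequence is an explicit function of irrationality exponents, and can be as small as $1/2$. We also show that no rule which is asymptotically optimal for all product priors converges exponentially at any nontrivial prior.

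## 1. INTRODUCTION

Suppose that each of $k$ treatments is applied until it has failed $r$ times, and that the treatment with the highest probability of success is then to be chosen. When this problem recurs, the records of $n$ earlier occasions can replace knowledge of the prior distribution, as proposed by Robbins (1956, 1964). The regret of such a rule is the amount by which its Bayes risk exceeds the minimum. The basic question is how fast the regret can be made to vanish.

Empirical Bayes selection goes back to Deely (1965). In discrete models the regret at a fixed prior is often exponentially small. Liang (1988) proved this for two-action problems in discrete exponential families, and Gupta and Liang (1988) proved it for selecting the best binomial population. For the best negative binomial population, Liang (1989) constructed a monotone rule by antitonic and isotonic regression and proved that its regret tends to zero, but gave no rate. More recent work concerns normal observations. Coey and Hung (2022) obtained regret $O_p(1/n)$ for selecting a fraction of $n$ units under a parametric prior. Chen et al. (2025) obtained the worst-case order $n^{-1/2}$, up to logarithms, for compound selection. Fast rates for plug-in decisions are usually derived from a margin condition, as in Audibert and Tsybakov (2007). We know of no earlier determination of the optimal rate at a fixed prior in Liang's problem.

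In this paper we find that rate for priors whose mass near the right endpoint of the support is regularly varying. Let $b$ and $B$ be the least and greatest indices of variation. After almost every conjugate tilt of the priors, the locally minimax regret is $n^{-\kappa+o(1)}$, with $\kappa$ as follows.

| Right endpoints of the $k$ supports | $\kappa$ |
|---|---|
| all equal to 1, as for beta priors | $1+(1+b)/(4+B)$ |
| all equal, and less than 1 | $1+b/B$ |
| not all equal | $1$ |

One rule, which uses no information about the priors, attains all three rates. In the first case we also characterize the rate at every prior, including the exceptional ones. We show further that, in an infinite-dimensional family of priors, no rule improves on this exponent except on a null set.

The first exponent has an arithmetic origin. At counts of size $N$, the posterior means of two populations form two grids with spacings of order $N^{-2}$. Their closest points are typically $N^{-3}$ apart, while the data resolve differences of order $n^{-1/2}N^{B/2-1}$. The first comparison that cannot be resolved therefore occurs at $N\approx n^{1/(4+B)}$, and it costs $N^{-5-b-B}$. If the grids come unusually close, the regret is larger.

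The problem is formulated in Section 2 and the rule is proposed in Section 3. Its local optimality is proved in Section 4, and the exponents are computed in Section 5. Section 6 shows that exponential convergence is impossible and that the isotonic rule is not rate optimal.

## 2. FORMULATION OF THE EMPIRICAL BAYES PROBLEM

Fix integers $k\ge2$ and $r\ge1$. Let $X_i$ be the number of successes before the $r$th failure in population $i$, whose success probability is $p_i\in(0,1)$. With $q=1-p$,
$$P(X_i=x\mid p_i=p)=a(x)p^xq^r,\qquad a(x)=\binom{x+r-1}{r-1}.$$
The populations are independent, and every prior is a product $G=G_1\times\dots\times G_k$. Selecting population $i$ incurs the loss $\max_lp_l-p_i$. For real $w\ge0$ and integers $x\ge0$, put
$$h_i(w)=\int p^wq^r\,dG_i,\quad \varphi_i(w)=\frac{h_i(w+1)}{h_i(w)},\quad f_i(x)=a(x)h_i(x),\quad \bar F_i(x)=\sum_{y\ge x}f_i(y).$$
Accents and superscripts on a prior carry over to these functions. Since $\log h_i$ is convex, $\varphi_i$ increases to the right endpoint $u_i$ of the support of $G_i$, and does so strictly unless $G_i$ is degenerate. Put $\varphi_0=\max_l\varphi_l(0)$.

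The posterior mean of $p_i$ is $\varphi_i(X_i)$. Hence the Bayes choices at $\mathbf x=(x_1,\dots,x_k)$ are the indices which maximize $\varphi_i(x_i)$.

An empirical Bayes rule $d_n$ also sees $n$ independent past copies of $(X_1,\dots,X_k)$, and selects $i$ with probability $d_{in}(\mathbf x)$. Its regret is
$$D(G,d_n)=\sum_{\mathbf x}\prod_lf_l(x_l)\sum_iE[d_{in}(\mathbf x)]\Big\{\max_l\varphi_l(x_l)-\varphi_i(x_i)\Big\}.\tag{2.1}$$
The sequence $\{d_n\}$ is asymptotically optimal at $G$ if $D(G,d_n)\to0$. A rule that guesses $G$ has no regret at $G$, so a benchmark must take nearby priors into account.

**Definition 2.1.** Let $H^2(f,f')=\sum_x(\sqrt{f(x)}-\sqrt{f'(x)})^2$. Let $U_n(G)$ consist of all priors $G'$ with $H^2(f_i,f_i')\le1/n$ for every $i$. The locally minimax regret at $G$ is
$$R_n(G)=\inf_{d_n}\ \sup_{G'\in U_n(G)}D(G',d_n).$$
The rule in this infimum may be designed for $G$.

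**Definition 2.2.** The distribution $G_i$ is *regular at $u_i$ with index $b_i>0$* if $G_i((u_i-s,u_i])$ is regularly varying with index $b_i$ as $s\downarrow0$. The prior $G$ is *regular at 1* if every $G_i$ is regular with $u_i=1$.

For example, the beta density proportional to $p^{\alpha-1}q^{b-1}$ is regular at 1 with index $b$. In the analysis we label the populations so that $b_1\ge\dots\ge b_k$.

Throughout, $z=x+1$. A *block* is a set $\{x:N\le z<2N\}$ with $N$ a power of 2. The positive constants $c,C$, and those implicit in $\asymp$, may depend on $G,k,r$ and on fixed auxiliary parameters.

**Lemma 2.1.** Let $Q$ be regular at 1 with index $b$, and let $M(w,v)=\int p^wq^v\,dQ$. As $N\to\infty$,
$$\frac{N^vM(N\zeta,v)}{Q((1-1/N,1))}\longrightarrow b\,\Gamma(b+v)\,\zeta^{-b-v}\qquad(\zeta>0,\ v\ge0).$$
The convergence holds locally uniformly, with all derivatives, in $(\zeta,v)\in(0,\infty)^2$, and in $\zeta$ when $v=0$.

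*Proof.* By Karamata's theorem, the measure $q^v\,dQ$ gives $(1-s,1)$ a mass asymptotic to $\frac b{b+v}s^vQ((1-s,1))$. Since $-\log p\sim q$ as $p\to1$, the Abelian theorem for Laplace transforms gives the pointwise limit; see Bingham, Goldie and Teugels (1987, Sections 1.5–1.7).

The left side is holomorphic when $\zeta$ and $v$ have positive real parts. Its modulus is at most its value at the real parts, and on real arguments it is convex. It is therefore locally bounded uniformly in large $N$, and Vitali's theorem applies. The same argument applies in $\zeta$ alone when $v=0$. ∎

If $G_i$ is regular at 1, it follows that $h_i$ is regularly varying and that
$$f_i(x)=z^{-1-b_i+o(1)},\quad \bar F_i(x)=z^{-b_i+o(1)},\quad 1-\varphi_i(w)\sim\frac{b_i+r}{w},\quad \frac{d\varphi_i}{dw}\sim\frac{b_i+r}{w^2}.\tag{2.2}$$
In particular, $1-\varphi_i(x)\asymp z^{-1}$ and $\varphi_i(x+1)-\varphi_i(x)\asymp z^{-2}$ for all $x\ge0$.

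If $G_i$ is regular at $u_i<1$, apply the lemma to the law of $p/u_i$ under the normalized measure $q^r\,dG_i$. This gives
$$f_i(x)\asymp\bar F_i(x)=u_i^{x+o(x)},\qquad u_i-\varphi_i(w)\sim\frac{u_ib_i}{w},\qquad \frac{d\varphi_i}{dw}\sim\frac{u_ib_i}{w^2}.\tag{2.3}$$

## 3. THE PROPOSED SELECTION RULE

For distributions on the nonnegative integers, define
$$\rho(F,F')=\sup_x\big|\bar F(x)^{1/2}-\bar F'(x)^{1/2}\big|.$$
Let $F_{in}$ be the empirical distribution of the past observations from population $i$. Choose any distribution $\hat G_i$ on $(0,1)$ whose marginal $\hat F_i$ minimizes $\rho(\hat F_i,F_{in})$ to within $1/n$. The proposed rule $\hat d_n$ selects uniformly among the indices which maximize $\hat\varphi_i(x_i)$. It is monotone because each $\hat\varphi_i$ is nondecreasing. We write
$$\hat R_n(G)=\sup_{G'\in U_n(G)}D(G',\hat d_n).$$
Minimum distance estimation of a prior is due to Robbins (1964) and Deely and Kruse (1968). See also Jana, Polyanskiy and Wu (2022).

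Put $\delta_n=n^{-1/2}\log n$. We apply the Vapnik–Chervonenkis relative deviation inequalities (Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1) to upper half-lines and singletons $A$. For any distribution $P$ with empirical measure $P_n$, they give
$$\Pr\Big\{\sup_A\big|P_n(A)^{1/2}-P(A)^{1/2}\big|>\delta_n\Big\}\le8(4n+2)e^{-(\log n)^2/4}.\tag{3.1}$$
The right side decreases faster than every power of $n$. We call such terms negligible.

Let $B_n(G)$ be the set of priors $\tilde G$ with $\rho(\tilde F_i,F_i)\le3\delta_n$ for all $i$. Note that $\rho\le H$. Hence, if the true prior lies in $U_n(G)$ and $n$ is large, both it and $\hat G$ lie in $B_n(G)$, except with negligible probability.

For every $G$ and each fixed $x$, we have $\tilde\varphi_i(x)\to\varphi_i(x)$ uniformly over $B_n(G)$. Dominated convergence in (2.1) then shows that $\hat d_n$ is asymptotically optimal at every prior. The next lemma gives the accuracy at growing $x$.

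**Lemma 3.1.** Let $G_i$ be regular at 1, and fix $\epsilon\in(0,1)$ and $K>0$. Uniformly over $\tilde G\in B_n(G)$ and $z\le Kn^{(1-\epsilon)/b_i}$,
$$|\tilde\varphi_i(x)-\varphi_i(x)|\le n^{-1/2+o(1)}z^{b_i/2-1},$$
and the ratios $\tilde f_i/f_i$, $\bar{\tilde F}_i/\bar F_i$ and $(1-\tilde\varphi_i)/(1-\varphi_i)$, evaluated at $x$, tend to 1.

*Proof.* Drop the subscript $i$. The function
$$S_p(w)=p^w\sum_{l=0}^{r-1}\binom{w+l-1}{l}q^l$$
equals $P(X\ge w\mid p)$ at integers $w\ge0$. For real $w\ge1$, its $L$th derivative is a sum of terms bounded by $Cw^{l-j}q^l|\log p|^{L-j}p^w$, with $j\le\min(l,L)$. Since $q\le|\log p|$, each term is at most $C_Lw^{-L}$, uniformly in $p$. Thus
$$V(w)=\int S_p(w)\,d(\tilde G-G)\quad\text{satisfies}\quad|V^{(L)}(w)|\le C_Lw^{-L}.$$
At integers $w\ge x$ we also have
$$|V(w)|\le3\delta_n\big(2\bar F(x)^{1/2}+3\delta_n\big)=:\omega,\qquad n^{-1}\le\omega\le n^{-1/2+o(1)}z^{-b/2}.$$

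Let $\nabla$ denote the forward difference. Fix $\tau>0$ and an integer $L\ge\max(3,1/\tau)$. We claim that
$$|\nabla^jV(x)|\le Cn^{2\tau}\omega z^{-j},\qquad j=1,2.\tag{3.2}$$
This is immediate if $x<n^\tau$. Otherwise put $\Delta=\lfloor xn^{-\tau}\rfloor$, and let $P$ be the Taylor polynomial of $V$ at $x$ of degree $L-1$. On $[x,x+L\Delta]$ we have $|V-P|\le C(\Delta/x)^L\le C\omega$. So $|P|\le C\omega$ at the $L$ integers $x,x+\Delta,\dots,x+(L-1)\Delta$. Lagrange interpolation gives $|P^{(j)}|\le C\omega\Delta^{-j}$ on the interval. On $[x,x+2]$ we have $|V-P|\le Cx^{-L}\le C\omega\Delta^{-2}$. This proves (3.2).

Since $\tau$ is arbitrary and $\tilde f-f=-\nabla V$,
$$|\tilde f-f|(x)\le n^{-1/2+o(1)}z^{-1-b/2},\qquad|\nabla\tilde f-\nabla f|(x)\le n^{-1/2+o(1)}z^{-2-b/2}.$$
On the stated range $n^{-1/2}z^{b/2}\le Cn^{-\epsilon/2}$, so the first two ratios tend to 1 by (2.2). Finally,
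$$\varphi(x)=\frac{x+1}{x+r}\Big(1+\frac{\nabla f(x)}{f(x)}\Big),$$
and the same identity holds for $\tilde\varphi$. By (2.2), $\nabla f(x)/f(x)=O(1/z)$. Subtracting the two identities gives the bound on $\tilde\varphi-\varphi$, and with it the third ratio. ∎

**Remark 3.1.** Related bounds on differences or derivatives of a mixture are used by Shen and Wu (2022) for Poisson mixtures and by Chen and Wu (2026) for normal mixtures.

## 4. LOCAL ASYMPTOTIC OPTIMALITY

Let $G$ be regular at 1. For $i<j$, so that $b_i\ge b_j$, define the gap
$$\gamma_{ij}(x)=\min_{y=0,1,\dots}|\varphi_i(x)-\varphi_j(y)|.$$
By (2.2), a minimizer $y(x)$ satisfies $y(x)+1\asymp z$, and $\gamma_{ij}(x)\le Cz^{-2}$. For real $m\ge1$, put
$$T_{ij}(m)=\big\{x:\ \varphi_i(x)\ge\varphi_0,\ \ \gamma_{ij}(x)\le m^{-1/2}z^{b_i/2-1}\big\},$$
$$W_{ij}(m)=m^{-1/2}\sum_{x\in T_{ij}(m)}z^{-3-b_j-b_i/2},\qquad W(m)=\sum_{i<j}W_{ij}(m).$$
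The set $T_{ij}(m)$ contains every $x$ with $z\ge Cm^{1/(2+b_i)}$. Consequently
$$c\,m^{-1-(1+b_j)/(2+b_i)}\le W_{ij}(m)\le Cm^{-1/2}.\tag{4.1}$$

**Theorem 4.1.** Let $G$ be regular at 1. For every $\epsilon\in(0,1)$ and all large $n$,
$$W(n^{1+\epsilon})\le R_n(G)\le\hat R_n(G)\le W(n^{1-\epsilon}).$$

The lower bound uses the following form of Le Cam's two-point inequality.

**Lemma 4.1.** Let $G'$ and $G''$ agree with $G$ outside coordinate $i$, and let $H^2(f_i',f_i'')\le1/(4n)$. Let $j\ne i$ and $\eta>0$. Let $\mathcal S$ be a set of pairs $(x,y)$ such that
$$\varphi_i'(x)+\eta\le\varphi_j(y)\le\varphi_i''(x)-\eta,\qquad\varphi_j(y)\ge\varphi_0.$$
Then every rule satisfies
$$D(G',d_n)+D(G'',d_n)\ge\frac\eta2\prod_{l\ne i,j}f_l(0)\sum_{(x,y)\in\mathcal S}\min\{f_i'(x),f_i''(x)\}f_j(y).$$

*Proof.* Consider the observation with $x_i=x$, $x_j=y$ and all other coordinates zero. Selecting $i$ costs at least $\eta$ under $G'$, and every other selection costs at least $\eta$ under $G''$. The two laws of the past data have total variation distance at most $(nH^2)^{1/2}\le1/2$. The probabilities of the two errors therefore add to at least $1/2$. Now sum in (2.1). ∎

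**Proof of Theorem 4.1**

The function $m^{1/2}W(m)$ is nonincreasing. It therefore suffices to prove each bound for small $\epsilon$ and up to a factor $n^{o(1)}$.

*Upper bound.* Put $m=n^{1-\epsilon}$ and let $G',\tilde G\in B_n(G)$. Let $E_{ij}$ be the set of $(x,y)$ such that, at some observation with $x_i=x$ and $x_j=y$, one of $i,j$ is a Bayes choice under $G'$ and the other under $\tilde G$. On $E_{ij}$,
$$[\varphi_i'(x)-\varphi_j'(y)]\,[\tilde\varphi_i(x)-\tilde\varphi_j(y)]\le0.\tag{4.2}$$
By Section 3, apart from a negligible term,
$$\hat R_n(G)\le\sup_{G',\tilde G\in B_n(G)}\sum_{i<j}\Sigma_{ij},\qquad\Sigma_{ij}=\sum_{E_{ij}}f_i'(x)f_j'(y)\,|\varphi_i'(x)-\varphi_j'(y)|.\tag{4.3}$$
This inequality holds for any $G$. We show that $\Sigma_{ij}\le n^{o(1)}W_{ij}(m)$.

Let $Z=\lceil m^{1/b_i}\rceil$. Lemma 3.1 applies to both populations up to any fixed multiple of $Z$. If $x,y\ge Z$, both posterior means lie within $C/Z$ of 1, by monotonicity. These pairs contribute at most $Z^{-1-b_i-b_j+o(1)}$, which is $O(W_{ij}(m))$ by (4.1).

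Now let $(x,y)\in E_{ij}$ with $\min(x,y)<Z$. Suppose that $x<Z$ and $y\ge Kz$, where $K$ is a large fixed integer. Then
$$1-\tilde\varphi_j(y)\le1-\tilde\varphi_j(Kz)\le C/(Kz)<1-\tilde\varphi_i(x).$$
The same holds under $G'$, which contradicts (4.2). Together with the symmetric argument, this shows that $y+1\asymp z$.

Put $e(x)=m^{-1/2}z^{b_i/2-1}$. For large $n$, Lemma 3.1 and (4.2) give
$$|\varphi_i'(x)-\varphi_j'(y)|\le e(x),\qquad|\varphi_i(x)-\varphi_j(y)|\le e(x).$$
Only finitely many $x$ have $\varphi_i(x)<\varphi_0$. For large $n$, population $i$ is not a Bayes choice at such an $x$ under any prior in $B_n(G)$. Hence $x\in T_{ij}(m)$. By (2.2), each $x$ is paired with at most $C(1+z^2e(x))$ values of $y$. These pairs therefore contribute at most
$$n^{o(1)}\sum_{x\in T_{ij}(m)}z^{-2-b_i-b_j}e(x)\{1+z^2e(x)\}\le n^{o(1)}\Big\{W_{ij}(m)+m^{-1}\sum_{z>m^{1/(2+b_i)}}z^{-2-b_j}\Big\},$$
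where we separated the terms with $z^2e(x)>1$. By (4.1), the right side is at most $n^{o(1)}W_{ij}(m)$.

*Lower bound.* Put $m=n^{1+\epsilon}$ with $\epsilon b_1\le1$, and fix $i<j$. Beyond $Cm^{1/(2+b_i)}$, the contributions of successive blocks to $W_{ij}(m)$ decrease geometrically. So some block with $N\le Cm^{1/(2+b_i)}$ carries at least a fraction $c/\log n$ of $W_{ij}(m)$. Define
$$dG_i^\pm\propto(1\pm\theta p^N)\,dG_i,\qquad\theta=n^{-1/2-\epsilon/4}N^{b_i/2}\to0,$$
and leave the other coordinates unchanged. The squared Hellinger distance between marginals is at most the chi-square divergence between priors. By Lemma 2.1,
$$H^2(f_i^\pm,f_i)\le C\theta^2\int p^{2N}\,dG_i\le n^{-1-\epsilon/2+o(1)}.$$
Thus $G^\pm\in U_n(G)$. Also $f_i^\pm\ge f_i/2$, and
$$\varphi_i^\pm(x)-\varphi_i(x)=\pm\frac{\theta h_i(x+N)\{\varphi_i(x+N)-\varphi_i(x)\}}{h_i(x)\pm\theta h_i(x+N)}.\tag{4.4}$$
On the block, (4.4) has absolute value at least $c\theta/N$.

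If $x$ also lies in $T_{ij}(m)$, then $\gamma_{ij}(x)\le Cn^{-\epsilon/4}\theta/N$. For large $m$, such an $x$ satisfies $\varphi_j(y(x))\ge\varphi_0$, because either $x$ is large or $\gamma_{ij}(x)=0$. Apply Lemma 4.1 to these pairs $(x,y(x))$, with $\eta\asymp\theta/N$. Each pair contributes at least
$$n^{-o(1)}\theta N^{-3-b_i-b_j}\ge n^{-o(1)}m^{-1/2}N^{-3-b_j-b_i/2}.$$
Hence $R_n(G)\ge n^{-o(1)}W_{ij}(m)$ for every $i<j$. ∎

## 5. EXACT RATES OF CONVERGENCE

Given distributions $Q_1,\dots,Q_k$ on $(0,1)$, their *conjugate tilts* are the priors
$$dG_i\propto p^{s_i}q^{t_i}\,dQ_i,\qquad(\mathbf s,\mathbf t)\in(0,\infty)^{2k}.\tag{5.1}$$
Tilting preserves regularity. It adds $t_i$ to the index if $u_i=1$, and leaves the index unchanged otherwise. Below, $b_1\ge\dots\ge b_k$ are the indices after tilting, and "almost every tilt" refers to Lebesgue measure.

We also use an infinite-dimensional family. Let $\sigma=(\sigma_{il})$ have independent coordinates, uniform on $[0,1]$, and put
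$$dG_i^\sigma\propto g_i(p)\,dG_i,\qquad g_i(p)=1+\sum_{l\ge1}\sigma_{il}2^{-l}p^{2^l}.\tag{5.2}$$
If $G_i$ is a beta distribution, then $G_i^\sigma$ is a random mixture of beta distributions.

**Theorem 5.1.** Let $Q_1,\dots,Q_k$ be regular at 1. For almost every tilt the following hold, with
$$\kappa=1+\frac{1+b_k}{4+b_1}.$$

(a) Both $R_n(G)$ and $\hat R_n(G)$ are $n^{-\kappa+o(1)}$.

(b) For every sequence of rules $\{d_n\}$,
$$\limsup_{n\to\infty}\frac{\log D(G^\sigma,d_n)}{\log n}\ge-\kappa\quad\text{for almost every }\sigma,$$
and equality holds for $\{\hat d_n\}$.

Taking each $Q_i$ to be beta with both parameters $1/l$, for $l=1,2,\dots$, shows that (a) covers almost every product of beta priors. Part (b) concerns the regret at the prior itself, with no neighborhood. It is an individual lower bound in the spirit of Antos and Lugosi (1998).

To describe exceptional priors, let $\mu(\lambda)$ be the supremum of those $\nu$ for which $|\lambda-w/v|<v^{-\nu}$ has infinitely many integer solutions $(v,w)$ with $v\ge1$. For irrational $\lambda$ this is the irrationality exponent, and $\mu(\lambda)\ge2$. Since exact solutions are counted, $\mu(\lambda)=\infty$ for rational $\lambda$. For $i<j$, put
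$$\kappa_{ij}(\nu)=\frac12+\frac{3+b_j+b_i/2}{2\nu+b_i},\qquad\kappa_{ij}(\infty)=\frac12.$$
Note that $\kappa_{ij}(2)=1+(1+b_j)/(4+b_i)$, whose minimum over $i<j$ is $\kappa$.

**Theorem 5.2.** Let $G_i$ be beta with parameters $(\alpha_i,b_i)$, where the $\alpha_i$ are positive integers. Put $\mu_{ij}=\mu\big((b_j+r)/(b_i+r)\big)$. Then
$$\limsup_{n\to\infty}\frac{\log R_n(G)}{\log n}=\limsup_{n\to\infty}\frac{\log\hat R_n(G)}{\log n}=-\min_{i<j}\kappa_{ij}(\mu_{ij}).$$

**Theorem 5.3.** Let each $Q_i$ be regular at its endpoint $u_i$, with $\min_iu_i<1$. For almost every tilt, both $R_n(G)$ and $\hat R_n(G)$ are $n^{-1-b_k/b_1+o(1)}$ if the endpoints all agree, and both are $n^{-1+o(1)}$ otherwise.

When $u_i=u_j$ and $x$ is large, define the real number $\xi(x)$ by $\varphi_j(\xi(x))=\varphi_i(x)$. Write $\|\cdot\|$ for the distance to the nearest integer. By (2.2) and (2.3),
$$\xi(x)\asymp x,\qquad\gamma_{ij}(x)\asymp\|\xi(x)\|/x^2.\tag{5.3}$$
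The following lemma uses the first and second moment methods of metric number theory; see Harman (1998).

**Lemma 5.1.** Let $Q_i$ and $Q_j$ be regular at 1, with $i\ne j$. For almost every tilt, $\gamma_{ij}(x)>0$ for all $x$, and every sufficiently large block has the following properties.

(i) For $0<\eta\le1/2$, at most $CN\eta\log^2N\log^2(1/\eta)$ of its points satisfy $\|\xi(x)\|\le\eta$.

(ii) It contains a point $x$ such that $\eta_N\le y-\xi(x)\le2\eta_N$ for some integer $y$, where $\eta_N=N^{-1}\log^3N$.

*Proof.* Let $s=s_j$ range over a unit interval and $t=t_i$ over a compact interval $J\subset(0,\infty)$, the other parameters being fixed. Let $\Phi$ be the function $\varphi_j$ for $s_j=0$. Then $\varphi_j(w)=\Phi(w+s)$, so each exact tie occurs for at most one $s$ when $t$ is given. Moreover,
$$\xi(x)=\Psi(x,t)-s,\qquad\Psi(x,t)=\Phi^{-1}(\varphi_i(x)).$$

For $\eta=2^{-l}$, the count in (i) has integral $2N\eta$ with respect to $s$. Divide the count by $N2^{-l}l^2\log^2N$, and sum over $l\ge1$ and all large blocks. The sum is integrable, and hence finite almost everywhere. This proves (i).

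Let $\beta$ be the index of $Q_i$. By Lemma 2.1,
$$N\{1-\varphi_i(N\zeta)\}\to\frac{\beta+t+r}{\zeta},\qquad N\{1-\Phi(N\zeta)\}\to\frac{b_j+r}{\zeta},$$
locally uniformly with all derivatives in $(\zeta,t)$. By the inverse function theorem,
$$N^{-1}\Psi(N\zeta,t)\to\zeta\,\frac{b_j+r}{\beta+t+r}$$
in the same sense. Thus $\partial_x\partial_t\Psi\le-c$ and $|\partial_x\partial_t^2\Psi|\le C$ for large real $x$ and $t\in J$.

For $x\ne x'$ in a large block, the function $\Theta(t)=\Psi(x,t)-\Psi(x',t)$ therefore satisfies $|\partial_t\Theta|\ge c|x-x'|$ and $|\partial_t^2\Theta|\le C|x-x'|$. Write $\mathrm e(w)=\exp(2\pi\sqrt{-1}\,w)$. Integration by parts gives $|\int_J\mathrm e(l\Theta)\,dt|\le C/|x-x'|$ for every integer $l\ne0$. Summing over the block,
$$\int_J\Big|\sum_x\mathrm e(l\Psi(x,t))\Big|^2dt\le CN\log N.$$

Let $Y(s,t)$ count the points with the property in (ii). That property says that $\Psi(x,t)-s$ lies, modulo 1, in a given arc of length $\eta_N$. The squared moduli of the Fourier coefficients of the indicator of this arc add to $\eta_N$. Parseval's identity in $s$ gives
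$$\iint(Y-N\eta_N)^2\,ds\,dt\le C\eta_NN\log N.$$
So $\{Y=0\}$ has measure at most $C/\log^2N$. This is summable over blocks, and the Borel–Cantelli lemma proves (ii). ∎

**Proof of Theorem 5.1**

(a) By Theorem 4.1, it suffices to show that $W_{ij}(m)=m^{-\kappa_{ij}(2)+o(1)}$. Each fixed $x$ eventually leaves $T_{ij}(m)$, since there are no exact ties. The blocks with $N>m^{1/(2+b_i)}$ contribute $O(m^{-1-(1+b_j)/(2+b_i)})$ in total, which is small enough.

In any other large block, (5.3) shows that the points of $T_{ij}(m)$ satisfy
$$\|\xi(x)\|\le\eta:=Cm^{-1/2}N^{1+b_i/2}.\tag{5.4}$$
By Lemma 5.1(i), or trivially if $\eta>1/2$, their number is at most
$$m^{o(1)}N\eta=m^{-1/2+o(1)}N^{2+b_i/2}.\tag{5.5}$$
Being an integer, this number is zero unless $N\ge m^{1/(4+b_i)-o(1)}$. In that case the block contributes at most
$$m^{-1+o(1)}N^{-1-b_j}\le m^{-\kappa_{ij}(2)+o(1)}.$$
There are $O(\log m)$ such blocks, which gives the upper bound.

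Conversely, take a block with $N\asymp m^{1/(4+b_i)+\epsilon}$. The point supplied by Lemma 5.1(ii) has $\gamma_{ij}(x)\le CN^{-3}\log^3N$, so it lies in $T_{ij}(m)$ for large $m$. It contributes at least $m^{-\kappa_{ij}(2)-C\epsilon}$. Let $\epsilon\to0$.

(b) Each $g_i$ is continuous on $[0,1]$ with values in $[1,2]$. So $g_i\,dQ_i$, once normalized, is regular with the same index as $Q_i$. By Fubini's theorem, for almost every tilt, the conclusions of (a) and of Lemma 5.1 hold for $G^\sigma$ for almost every $\sigma$. Fix such a tilt. The upper bound for $\hat d_n$ follows from (a).

For the lower bound, fix $\{d_n\}$ and $\epsilon\in(0,1)$. With $N=2^l$, put
$$n_l=\lfloor N^{4+b_1-\epsilon}\rfloor,\qquad A_l=\{\sigma:\ D(G^\sigma,d_{n_l})\ge N^{-5-b_1-b_k-\epsilon}\}.$$
Let $\tau_l$ add $l^42^{-l}$ to $\sigma_{1l}$, modulo 1. For almost every $\sigma$, reduction modulo 1 is needed only finitely often. For large $l$, the map $\tau_l$ then replaces $G_1^\sigma$ by the distribution proportional to
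$$(1+\theta p^N/g_1)\,dG_1^\sigma,\qquad\theta=l^4N^{-2}.$$
The squared Hellinger distance between the two marginals is at most $N^{-4-b_1+o(1)}\le1/(4n_l)$.

Let $x$ lie in the block $N$. As in (4.4), the new posterior mean at $x$ is a weighted average of $\varphi_1^\sigma(x)$ and $\varphi_1(x+N)$, with weight of order $\theta$ on the latter. Since $G_1$ and $G_1^\sigma$ have the same index, (2.2) gives $\varphi_1(x+N)-\varphi_1^\sigma(x)\ge c/N$. So the posterior mean increases by at least $cl^4N^{-3}$.

Lemma 5.1(ii) supplies a pair with
$$\varphi_k^\sigma(y)-\varphi_1^\sigma(x)\asymp l^3N^{-3},$$
and $\tau_l$ reverses this comparison. By Lemma 4.1, the two regrets add to at least $N^{-5-b_1-b_k-o(1)}$. We conclude that, for almost every $\sigma$ and all large $l$, either $\sigma\in A_l$ or $\tau_l\sigma\in A_l$.

Fix $L$ and let $E=\bigcap_{l\ge L}A_l^c$. The last conclusion gives $P(E\cap\tau_l^{-1}E)\to0$. On the other hand, $\tau_l$ preserves $P$ and moves only the coordinate $\sigma_{1l}$. Approximating $E$ by events that depend on finitely many coordinates gives $P(E\cap\tau_l^{-1}E)\to P(E)$. Hence $P(E)=0$, and almost surely infinitely many $A_l$ occur. Let $\epsilon\to0$ along a sequence. ∎

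**Proof of Theorem 5.2**

Here $\varphi_i(x)=(x+\alpha_i)/(x+\alpha_i+b_i+r)$. With $\lambda=(b_j+r)/(b_i+r)$ and $v=x+\alpha_i$, we have $\xi(x)=\lambda v-\alpha_j$, so $\|\xi(x)\|=\|\lambda v\|$. By Theorem 4.1 and the monotonicity of $W$, it suffices to show that
$$\limsup_{m\to\infty}\frac{\log W_{ij}(m)}{\log m}=-\kappa_{ij}(\mu_{ij}).$$

Let $1<\nu<\mu_{ij}$. Infinitely many $v$ satisfy $\|\lambda v\|<v^{1-\nu}$. By (5.3), the corresponding $x$ lies in $T_{ij}(m)$ for $m=cv^{2\nu+b_i}$. It contributes at least $cm^{-\kappa_{ij}(\nu)}$. Letting $\nu\uparrow\mu_{ij}$ proves the lower bound. If $\mu_{ij}=\infty$, the upper bound is (4.1).

Now let $\mu_{ij}<\nu<\infty$. Then $|\lambda-w/v|\ge cv^{-\nu}$ for all fractions, and there are no exact ties. As before, we need only consider large blocks with $N\le m^{1/(2+b_i)}$. The points of $T_{ij}(m)$ in such a block give distinct lattice points $(v,w)$ with $v\asymp N$ and $|\lambda v-w|\le\eta$, where $\eta$ is as in (5.4). Together with the origin, they lie in a parallelogram of area $O(N\eta)$.

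If these points and the origin are not collinear, Pick's theorem for their convex hull bounds their number by $CN\eta$. This is (5.5), so the block contributes at most $m^{-\kappa_{ij}(2)+o(1)}$.

Otherwise they are multiples of one primitive point $(v_0,w_0)$, and $cv_0^{-\nu}\le|\lambda-w_0/v_0|\le C\eta/N$. Their number is then at most
$$CN(\eta/N)^{1/\nu}\le C(N/N_0)^{1+b_i/(2\nu)},\qquad N_0=m^{1/(2\nu+b_i)}.$$
It is zero unless $N\ge cN_0$. Since $1+b_i/(2\nu)<3+b_j+b_i/2$, the block contributes at most
$$Cm^{-1/2}N_0^{-3-b_j-b_i/2}=Cm^{-\kappa_{ij}(\nu)}.$$
As $\kappa_{ij}(\nu)\le\kappa_{ij}(2)$, we obtain $W_{ij}(m)\le m^{-\kappa_{ij}(\nu)+o(1)}$. Let $\nu\downarrow\mu_{ij}$. ∎

**Proof of Theorem 5.3**

Each $\varphi_j(y)$ is strictly increasing in $s_j$. So for almost every tilt it differs from all $\varphi_i(x)$ and $u_i$ with $i\ne j$. If $u_i=u_j<1$, the Borel–Cantelli lemma in $s_j$ also gives $\|\xi(x)\|\ge x^{-2}$ for large $x$. Hence $\gamma_{ij}(x)\ge cz^{-4}$ for all $x$.

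*Upper bound.* For $u_i<1$, put $x_n=\lfloor(1-\epsilon)\log n/|\log u_i|\rfloor$. By (2.3), $\bar F_i(x_n)=n^{-1+\epsilon+o(1)}$ and $f_i\asymp\bar F_i$. Thus, uniformly over $B_n(G)$ and $x\le x_n$, the relative errors in $\bar F_i(x)$, $f_i(x)$, $f_i(x+1)$ and $\varphi_i(x)$ are at most $n^{-\epsilon/2+o(1)}$. We bound the terms of (4.3), treating the pair $i,j$ as unordered.

If $u_i=u_j=1$, the pairwise bounds in the proofs of Theorems 4.1 and 5.1 give $\Sigma_{ij}\le1/n$ for large $n$.

If $u_i<u_j$, the differences $|\varphi_i(x)-\varphi_j(y)|$ are bounded away from zero. Fix $y_0$ with $\varphi_j(y_0)>u_i$. For $x\le x_n$, (4.2) fails when $y\le y_0$ by the error bounds, and when $y>y_0$ by monotonicity. So $\Sigma_{ij}\le n^{-1+\epsilon+o(1)}$.

If $u_i=u_j<1$, the gap bound shows that (4.2) requires $\max(x,y)>x_n$, say $x>x_n$. Put $\lambda=b_k/b_1$ and take $\epsilon<\lambda$. If $y\le(\lambda-\epsilon)x_n$, then (2.3) gives $\varphi_j(y)\le\varphi_i(x_n)-c/\log n$, and (4.2) again fails. Therefore
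$$\Sigma_{ij}\le n^{-(1-\epsilon)(1+\lambda-\epsilon)+o(1)}.$$
Letting $\epsilon\to0$ gives both upper bounds.

*Lower bound.* If the endpoints agree, take $(i,j)=(1,k)$. Otherwise let $i$ have the least endpoint and $j$ the greatest. Put $x=\lceil(1+\epsilon)\log n/|\log u_i|\rceil$, so that $f_i(x)=n^{-1-\epsilon+o(1)}$.

Obtain $G_i''$ by mixing $G_i$ with an atom of weight $1/(8n)$ at $1-1/x$. Then $H^2(f_i,f_i'')\le1/(4n)$. The atom contributes an amount of order $1/(nx)$ to $f_i''(x)$, so $\varphi_i''(x)\to1$. Apply Lemma 4.1 with $G'=G$ and a single pair $(x,y)$.

If the endpoints differ, take a fixed $y$ with $\varphi_j(y)>\max(u_i,\varphi_0)$, and take $\eta$ constant. This gives $R_n(G)\ge n^{-1-\epsilon-o(1)}$. If they agree, take $y=\lceil\xi(x)\rceil+1\sim xb_k/b_1$ and $\eta\asymp x^{-2}$. This gives $R_n(G)\ge n^{-(1+\epsilon)(1+b_k/b_1)-o(1)}$. Let $\epsilon\to0$. ∎

## 6. COMPARISON WITH EARLIER RULES AND RATES

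We first show that the exponential rates mentioned in Section 1 have no analogue here. No regularity is assumed. The proof is a standard change of measure, and a similar obstruction occurs in classification (Hanneke and Moran, 2026).

**Theorem 6.1.** Let $\{d_n\}$ be asymptotically optimal at every product prior. Then $n^{-1}\log D(G,d_n)\to0$ for every $G$, unless all the $G_i$ are the same point mass.

*Proof.* Outside the excluded case there are $i\ne j$ with $u_i\le u_j$ and $\varphi_i(x)<u_j$ for all $x$. Given $\epsilon>0$, we construct a prior $G'$ whose marginal has Kullback–Leibler divergence at most $\epsilon$ from that of $G$. We also find an observation at which $G$ and $G'$ have no Bayes choice in common. Its coordinates other than $x_i=x$ and $x_j=y$ will be zero.

Suppose that $u_i<1$. There is $v\in[\varphi_0,1)$ such that every $x$ admits a $y$ with $\varphi_i(x)<\varphi_j(y)\le v$. Mix $G_i$ with an atom of weight $\omega$ at a fixed point of $(v,1)$. By convexity and the bound $h_i(x)\ge h_i(0)\varphi_i(0)^x$, the divergence is at most $C\omega$. Choose $\omega\le\epsilon/C$, and then $x$ so large that $\varphi_i'(x)>v$. Population $i$ is now the only Bayes choice under $G'$, and is not one under $G$.

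Suppose that $u_i=u_j=1$. Condition $G_j$ on $p\le v$, with $v<1$ so close to 1 that $-\log G_j((0,v])\le\epsilon$. Choose $x,y$ with $\max(v,\varphi_0)<\varphi_i(x)<\varphi_j(y)$. Population $j$ is the only Bayes choice under $G$, and is not one under $G'$.

Let $\pi_n$ and $\pi_n'$ be the probabilities, under $G$ and $G'$, that $d_n$ makes a $G'$-Bayes choice at this observation. Asymptotic optimality at $G'$ gives $\pi_n'\to1$. The data processing inequality gives
$$n\epsilon\ge\pi_n'\log(1/\pi_n)-\log2.$$
Since $c\pi_n\le D(G,d_n)\le1$ and $\epsilon$ is arbitrary, the result follows. ∎

Liang's (1989) rule $d_n^*$ starts from $h_{in}=f_{in}/a$, where $f_{in}$ is the empirical probability function. Let $h_{in}^*$ be its equally weighted antitonic regression on the integers from zero to the largest observation. Let $\varphi_{in}^*$ be the isotonic regression of the ratios $h_{in}^*(x+1)/h_{in}^*(x)$ within that range, with weights $h_{in}^*(x)$, extended as a constant beyond it. The rule selects uniformly among the indices which maximize $\varphi_{in}^*(x_i)$.

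**Theorem 6.2.** For every prior $G$ that is regular at 1,
$$D(G,d_n^*)\ge n^{-(3+b_1+b_k)/(5+b_1)-o(1)}.$$
This exponent is strictly smaller than $\kappa=(5+b_1+b_k)/(4+b_1)$.

*Proof.* Take a block with $N\asymp n^{1/(5+b_1)+\epsilon}$, where $\epsilon$ is so small that $N\le n^{1/(3+b_1)-\epsilon}$ for large $n$. By (3.1), except with negligible probability,
$$|h_{1n}(x)^{1/2}-h_1(x)^{1/2}|\le\delta_na(x)^{-1/2}\quad\text{for all }x.$$
For $x\le3N$ and large $n$, (2.2) gives
$$h_1(x)^{1/2}-h_1(x+1)^{1/2}\ge c\,h_1(x)^{1/2}/z>2\delta_na(x)^{-1/2}.$$
Since $h_1$ decreases and $a$ is nondecreasing, each $h_{1n}(x)$ with $x\le3N$ exceeds all later values. The antitonic regression leaves these values unchanged.

Fix an integer $L$. For $x$ in the block put $\nu=(nf_1(x))^{-1/2}$, so that $\nu\to0$ and $\nu N^2\to\infty$. By the multinomial central limit theorem, the variables
$$\zeta_l=\nu^{-1}\Big\{\frac{f_{1n}(x+l)}{f_1(x+l)}-1\Big\},\qquad0\le l\le L+1,$$
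converge jointly to independent standard normal variables along any sequence of such $x$. By (2.2),
$$\log\frac{h_{1n}(x+l+1)}{h_{1n}(x+l)}=\log\varphi_1(x)+\nu\{\zeta_{l+1}-\zeta_l+o_p(1)\},\qquad0\le l\le L.$$
So these $L+1$ ratios are strictly decreasing with probability at least $c_L>0$, uniformly over the block. Isotonic regression pools adjacent violators (Barlow et al., 1972, Chapter 1). Hence $\varphi_{1n}^*(x)=\varphi_{1n}^*(x+L)$ with probability at least $c_L/2$.

By (2.2), $L$ can be fixed so large that each $x$ in the block admits an integer $y\asymp N$ with
$$\varphi_1(x)+N^{-2}\le\varphi_k(y)\le\varphi_1(x+L)-N^{-2}.$$
When pooling occurs, the rule acts identically at $(x,0,\dots,0,y)$ and $(x+L,0,\dots,0,y)$. Its costs at these two observations then add to at least $N^{-2}$. Each observation has probability $N^{-2-b_1-b_k+o(1)}$ and is used at most twice as $x$ varies. Summing over the block gives $D(G,d_n^*)\ge N^{-3-b_1-b_k-o(1)}$. Let $\epsilon\to0$. ∎

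**Remark 6.1.** Shen and Wu (2022) found a comparable polynomial advantage of fitted priors over Robbins's frequency ratios in Poisson estimation with heavy tails.

**Remark 6.2.** Let $k=2$ and $r=1$. Let $G_2$ be uniform and let $G_1$ be beta with parameters $(1,\sqrt2)$. The ratio $2/(1+\sqrt2)$ is a quadratic irrational, so $\mu_{12}=2$. For large $n$, Theorem 5.2 bounds the regret of $\hat d_n$ by $n^{-1.36}$, while Theorem 6.2 shows that the regret of $d_n^*$ is at least $n^{-0.85}$.

If $\sqrt2$ is replaced by a rational number, exact ties appear and the locally minimax exponent drops to $1/2$. When the denominator is large, the first tie occurs at a large count. It then has small weight in $W$, and the slow rate takes over only for very large $n$.
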